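# Fixed Commissions and Bargaining for Two-Sided Queues: Cube-Root Profit Loss without Dynamic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-sided queue whose arrival rates are scaled by $\eta$, dynamic pricing and matching has profit loss of order $\eta^{1/3}$, while static pricing loses order $\sqrt\eta$. We show that the operator can obtain the better rate without setting transaction prices or choosing matches. It charges fixed commissions, lets compatible waiting agents meet at random at a rate of order $\eta^{2/3}$ per agent, and leaves them to bargain. We assume regular supply and demand curves, agents who stay until served, and a costly fallback service that keeps every type participating. Then a Markov equilibrium exists, and *every* symmetric equilibrium in public strategies, however it depends on the history, has profit loss $O(n\eta^{1/3})$ on every bipartite graph with $n$ types. Under complete resource pooling and with meeting rate $(n\eta)^{2/3}$, the loss is $O((n\eta)^{1/3})$ as $\eta\to\infty$. No centralized policy achieves a better order in $\eta$, or in $n$ under pooling. Fixed transaction prices lose $\Omega(\sqrt{n\eta})$ even with real-time delay announcements.

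**Key words:** two-sided queues, dynamic pricing, search and bargaining, price of anarchy, drift method

## 1. Introduction

Customers and servers reach a marketplace at random times, so one side or the other is usually waiting. Varma, Bumpensanti, Maguluri and Wang (2023) model this as a two-sided queue on a bipartite compatibility graph. When arrival rates are scaled by $\eta$, their static pricing policy falls short of the fluid profit by order $\sqrt\eta$. Prices that react to queue lengths, combined with max-weight matching, reduce the loss to order $\eta^{1/3}$. Under complete resource pooling, the loss with $n$ types is of order $(n\eta)^{1/3}$.

These results make a case for central control. However, many freight, freelance and ride-hailing platforms only introduce the parties and take a commission. The parties negotiate the price and may refuse each other. We ask how much such a platform gives up.

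In the model below, it gives up only a constant factor in the loss. An agent in a long queue concedes on price. This discourages entry on her side and attracts entry on the other, as a dynamic price would. Agents also refuse matches that are poor relative to what they can get by waiting, which does the work of a matching algorithm.

There are two obstacles to a proof. First, equilibria cannot be written down. They solve a stochastic game on a multidimensional queueing process, they need not be unique, and they may depend on the whole history. We therefore have no monotonicity or state space collapse to start from.

Second, agents cannot be treated as price takers. A loss of $\eta^{1/3}$ amounts to $\eta^{-2/3}$ per agent, which is also the scale of one agent's effect on the price. That effect vanishes in a continuum model, but here it has to be estimated.

We handle both obstacles with a closed system of drift inequalities. The loss is bounded by a bid–ask spread. The spread is bounded by the jumps of the agents' continuation values. Those jumps are bounded by the drift of the values, which is small because an agent can always wait.

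### 1.1 Summary of Results

Section 2 defines the market and shows that it has a Markov equilibrium. Throughout, "equilibrium" means a symmetric equilibrium in public strategies. All results require Assumption 1, and those about the market also require Condition 1 on the meeting rates.

Section 3 shows that, with meeting rate $\rho$, every equilibrium on every graph has loss $O(n(\eta/\rho+\rho^2/\eta))$ (Theorem 1). At $\rho=\eta^{2/3}$ this is $O(n\eta^{1/3})$. The bound is nonasymptotic, and its constant does not depend on the graph. With zero commissions, the same bound holds for welfare. For comparison, every centralized policy loses $\Omega((n\eta)^{1/3})$, and every static-price policy loses $\Omega(\sqrt{n\eta})$ (Theorem 2).

Section 4 shows that the market also realizes the gain from pooling. Under complete resource pooling, with $\rho=(n\eta)^{2/3}$ and $\eta$ large, every equilibrium has loss $O((n\eta)^{1/3})$ (Theorem 3).

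Section 5 extends both upper bounds to agents who time their entry, provided a fixed fraction do not (Theorem 4). We do not prove that equilibria exist in that extension.

Our model differs from that of Varma et al. in two ways: agents observe the queues, and a fallback service is available. Theorem 2 allows centralized policies to use the fallback and to announce delays. Our results identify the order of the loss, not its leading constant, and they require the operator to choose $\rho$ correctly up to a constant factor.

### 1.2 Literature Review

**Dynamic Pricing for Queues.** Kim and Randhawa (2018) found the cube-root scale in a single-server queue, and Qu and Varma (2026) prove matching bounds there over general state-dependent policies. Our physical model, benchmark and two scaling regimes come from Varma et al. (2023). Yang et al. (2025) consider unknown curves. Chen and Hu (2020) and Che and Choi (2025) design mechanisms for strategic agents. In all of these papers the operator determines the prices and the allocation.

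**Search and Bargaining.** Our protocol is the random-proposer game of Rubinstein and Wolinsky (1985) and Gale (1987), with additive search costs as in Atakan (2006). With a continuum of traders, steady-state equilibria become competitive as frictions vanish (Satterthwaite and Shneyerov 2007), and Shneyerov and Wong (2010) obtain a linear rate. Those two papers allow private information at the bargaining stage, which we do not. Camargo et al. (2020) prove efficiency in the limit for a continuum market with an unknown aggregate state. Continuum models have no queueing fluctuations, which are the source of the cube-root law.

**Finite Markets.** With finitely many traders, history-dependent equilibria can be far from competitive (Rubinstein and Wolinsky 1990), and stationary equilibria on networks can be inefficient (Elliott and Nava 2019). The closest models to ours are the small markets with random arrivals of Taylor (1995), Coles and Muthoo (1998) and Dilmé (2022), and the order book of Roșu (2009). They study price formation for a single good. We know of no earlier result showing that all equilibria of such a market attain the optimal order of loss.

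**Drift Method.** We set the long-run drift of test functions to zero, following Eryilmaz and Srikant (2012). Lemma 3 is related to the bound on the variation of a bounded martingale in Aumann and Maschler (1995). The principle that noise limits the influence of one player appears in Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000).

### 1.3 Notation

We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $|q|=\sum_v q_v$. For a process $F$, let $\langle F\rangle$ be the limit of $T^{-1}\int_0^T\mathbb E F_t\,dt$ along an arbitrary fixed ultrafilter of horizons $T\to\infty$. Our bounds therefore hold for both upper and lower long-run averages. The letter $C$ denotes a constant that depends only on $C_0$ in Assumption 1 and may change from line to line.

## 2. Model

Server types $N$ and customer types $M$ form a bipartite graph with edge set $E$. Let $V=N\cup M$ and $n=|V|$. Agents of each type appear according to independent Poisson processes, and the system starts empty.

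Each agent has an independent private value $x$. For a server, $x$ is minus her cost. An agent who does not join gets zero. An agent of type $v$ who joins stays until served and gets
$$x+(\text{money received})-s_v\cdot(\text{waiting time}).$$
Type $v$ agents with $x\ge -w$ appear at rate $\eta D_v(w)$, where $\eta\ge1$. Thus $D_i$ is the supply curve of server type $i$, and $p\mapsto D_j(-p)$ is the demand curve of customer type $j$. Each $D_v$ is continuous, and strictly increasing where it lies strictly between zero and its supremum. The number of waiting type $v$ agents is $q_v$.

### 2.1 Fluid Model and Centralized Policies

Let $R_v(d)=-dD_v^{-1}(d)$ be the net revenue from admitting type $v$ at rate $d$. The fluid problem is
$$\gamma^*=\max\Big\{\sum_vR_v(d_v):\ d_v=\sum_{e\in E:\,e\ni v}\chi_e,\ \chi\ge0\Big\}.$$
Fix an optimal solution $(d^*,\chi^*)$. We assume that each $d_v^*$ is interior and that $D_v$ has a positive derivative at $u_v^*:=D_v^{-1}(d_v^*)$. Define the markup
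$$f_v=d_v^*/D_v'(u_v^*),$$
so that $R_v'(d_v^*)=-u_v^*-f_v$.

A waiting agent can also be served through a **fallback**, such as a partner taxi fleet or an outside job. She still obtains her value $x$, and the outside provider pays a fixed amount $o_v$, which is negative for a customer. Only agents who have joined can use it.

We treat a fallback as a match with one member. Let $\bar E=E\cup\{\{v\}:v\in V\}$, and put
$$b_{ij}=-f_i-f_j,\qquad b_{\{v\}}=o_v,\qquad \ell_e=\sum_{v\in e}u_v^*-b_e\quad(e\in\bar E).$$
The optimality conditions of the fluid problem give
$$\ell_e\ge0\ \text{ and }\ \ell_e\chi_e^*=0\quad(e\in E),\qquad \gamma^*=-\sum_vd_v^*u_v^*=\sum_vf_vd_v^*.\tag{1}$$
Finally, for a constant $C_0\ge1$, let $I_v=[\underline u_v,\bar u_v]$, where
$$\underline u_v=o_v-1/C_0,\qquad \bar u_v=\max\Big\{o_v,\ \max_{k:\,vk\in E}(b_{vk}-\underline u_k)\Big\}.$$

**Assumption 1.** For every type $v$:

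(a) $1/C_0\le s_v\le C_0$, the curve $D_v$ is $C_0$-Lipschitz and at most $C_0$, and $R_v(d)+d^2/(2C_0)$ is concave.

(b) $o_v\le u_v^*-1/C_0$.

(c) On $I_v$, the curve $D_v$ is twice continuously differentiable, with $D_v\ge1/C_0$, $D_v'\ge1/C_0$ and $|D_v''|\le C_0$.

Part (b) says that the fallback is worse than trading at the fluid price. Part (c) implies that some agents still find it acceptable. This excludes the outcome in which nobody joins because nobody else does. The assumption also implies that $u_v^*\in I_v$, that $f_v\le C_0^2$, and that $I_v$ has length at most $A:=C_0^2$.

*Example: Ride Hailing.* Take any graph with a perfect matching. Let inverse demand be $2-d/2$ and inverse supply be $d/2$ for $d\in[0,4]$, and let $s_v=1$. The fluid fare is $3/2$, the fluid wage is $1/2$, and $f_i+f_j=1$. If a partner taxi costs $7/4$ and an outside job pays $1/4$, Assumption 1 holds with $C_0=8$.

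A **centralized policy** is any nonanticipating choice of entry rates $\lambda_v(t)$, matches and fallbacks with $\sup_t\mathbb E|q(t)|<\infty$. Let $\langle r_e\rangle$ be its long-run rate of departures of kind $e\in\bar E$. Following the holding cost formulation of Varma et al. (2023, Proposition 1), its profit is
$$\Big\langle\eta\sum_vR_v(\lambda_v/\eta)-\sum_vs_vq_v\Big\rangle+\sum_vo_v\langle r_{\{v\}}\rangle.\tag{2}$$
The **profit loss** $L$ is $\eta\gamma^*$ minus the profit.

### 2.2 The Bargaining Market

The operator fixes a meeting rate $\rho$ and weights $\alpha_e\ge0$ for $e\in E$. The market then runs as follows.

1. **Entry.** An arriving agent sees the public history and decides whether to join.
2. **Meetings.** On edge $e=ij$, a uniformly random pair of waiting agents meets at a rate $m_e(q)$ with $\tfrac12\rho\alpha_e\min(q_i,q_j)\le m_e(q)\le\rho\alpha_e\min(q_i,q_j)$.
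3. **Bargaining.** A fair coin selects one of the two, who may propose a price. If it is accepted, the pair leaves and pays the operator the commission $f_i+f_j$. Otherwise both keep waiting.
4. **Fallback.** Each waiting agent is offered the fallback at rate $\rho$. If she takes it, she receives $o_v$ and pays no commission. We set $m_{\{v\}}=\rho q_v$ and $\alpha_{\{v\}}=1$.

For instance, suppose each type $i$ server, at rate $\rho\alpha_e$, draws a random waiting agent of type $i$ or $j$, and meets that agent if it is a customer. Then $m_e=\rho\alpha_eq_iq_j/(q_i+q_j)$, which satisfies rule 2.

The operator's profit is its commission income.

**Condition 1.** We have $C_0^2\le\rho\le\eta$, $\alpha_e\ge\chi_e^*/C_0$ for all $e\in E$, and $\sum_{e\in E:\,e\ni v}\alpha_e\le C_0$ for all $v$.

The weights $\alpha=\chi^*$ always qualify. If all degrees are at most $C_0$, so do the weights $\alpha_e=1$.

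### 2.3 Equilibrium

The **public history** $\omega$ consists of the current time and the times and types of all past entries, matches and fallbacks. Identities and failed meetings are not recorded.

**Definition 1.** An *equilibrium* is a profile of measurable, possibly mixed strategies that is optimal for every agent after every history and has the following form. Entry depends only on the agent's type, her value and $\omega$. Later decisions depend only on her type, $\omega$, and the current meeting or offer. The equilibrium is *Markov* if it depends on $\omega$ only through $q$.

After entry, $x$ is an additive constant in the payoff. All waiting type $v$ agents therefore have the same continuation value $u_v(\omega)$, defined as expected money minus remaining waiting cost. We set $u_v=u_v^*$ when $q_v=0$.

A public *event* $a$ is an entry $+v$ or a departure $e\in\bar E$. Let $r_a(\omega)$ be its rate, and write $\lambda_v=r_{+v}$. For a function $F$ of the history, let $\Delta_aF$ be the jump that $F$ would make if $a$ occurred now. The drift of $F$ is
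$$\mathcal LF=\partial_tF+\sum_ar_a\Delta_aF.$$
Define
$$y_v=u_v-u_v^*,\qquad z_v=y_v+\Delta_{+v}y_v,\qquad \delta_e=b_e-\sum_{v\in e}u_v=-\ell_e-\sum_{v\in e}y_v.$$
Thus $y_v$ and $z_v$ are the values of a waiting agent and of an entrant, measured from the fluid level, and $\delta_e$ is the surplus from an agreement. A waiting agent collects surplus at rate
$$g_v=\sum_{e\in\bar E:\,e\ni v}\frac{m_e}{q_v}\,\frac{\delta_e^+}{|e|},$$
with $g_v=0$ when $q_v=0$. From here on, sums over $e\ni v$ range over $\bar E$.

**Proposition 1.** *Suppose Assumption 1 and Condition 1 hold.*

(a) *In every equilibrium, $u_v\in I_v$ and*
$$\lambda_v=\eta D_v(u_v^*+z_v)\ge\eta/C_0,\qquad r_e=m_e\sigma_e\ \text{ with }\ \sigma_e\in\arg\max_{\sigma\in[0,1]}\sigma\delta_e.\tag{3}$$
*When $q_v\ge1$, at almost every time,*
$$s_v=\partial_ty_v+\sum_{k\in V}\lambda_k\Delta_{+k}y_v+\sum_{e\in\bar E}r_e\Big(1-\frac{\mathbf 1_{\{v\in e\}}}{q_v}\Big)\Delta_ey_v+g_v.\tag{4}$$

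(b) *A Markov equilibrium exists.*

(c) *In every equilibrium, $\sup_t\mathbb E|q(t)|<\infty$ and the commission income equals (2).*

The proof is in Appendix A. By part (c), an equilibrium is a particular centralized policy, so the two can be compared directly.

## 3. Order-Optimal Equilibria in the Large-Scale Regime

### 3.1 Profit Loss of Every Equilibrium

**Theorem 1.** *Under Assumption 1 and Condition 1, on every bipartite graph, every equilibrium satisfies*
$$\frac{n\eta}{C\rho}\ \le\ L\ \le\ Cn\Big(\frac\eta\rho+\frac{\rho^2}{\eta}\Big).$$
*The upper bound also holds for the mean total queue length and for the total rate of fallbacks. In particular, $\rho=\eta^{2/3}$ gives $L\le Cn\eta^{1/3}$.*

The theorem needs no pooling or nondegeneracy condition. The two-price guarantee of Varma et al. (2023, Theorem 2 of the revised version) first deletes the edges that no fluid solution uses. Here those edges may be left in the market.

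The proof has three steps. The lemmas below hold for any equilibrium under the hypotheses of Theorem 1, and are proved in Appendix B. The first reduces the loss to
$$X=-\eta\sum_vd_v^*\langle z_v\rangle=-\eta\sum_{ij\in E}\chi_{ij}^*\langle z_i+z_j\rangle.$$
On an edge with $\chi^*_{ij}>0$, the quantity $-(z_i+z_j)$ is a bid–ask spread. It is the full price faced by an entering customer, minus the net wage of an entering server, minus the commission.

**Lemma 1.** *We have $L\le CX$ and*
$$X\ \ge\ \frac\eta C\sum_v\langle z_v^2\rangle+\sum_vs_v\langle q_v\rangle+\sum_{e\in\bar E}\ell_e\langle r_e\rangle.$$

The second step bounds the spread by the jumps of the values. Define capped rates
$$\hat r_{+v}=\eta/C_0,\qquad \hat r_e=\min(r_e,\alpha_e\eta),$$
so that $\hat r_a\le r_a$. For a set $S$ of events, put
$$\|F\|_S=\Big\langle\sum_{a\in S}\hat r_a|\Delta_aF|\Big\rangle.$$
Let $S_v$ be the set of events that change $q_v$. Then $\sum_{a\in S_v}\hat r_a\le C\eta$. Define
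$$K=\frac\eta\rho,\qquad \kappa=\frac1{4C_0(C_0+1)},\qquad J=\sum_v\|y_v\|_{S_v},\qquad Y=nK\big(1+\eta2^{-\kappa K}\big)+J.$$
These quantities are finite.

**Lemma 2.** *We have*
$$X+K\sum_v\langle|\mathcal Ly_v|\rangle+\eta\sum_v\langle y_v^2\rangle+\eta\sum_{ij\in E}\chi_{ij}^*\langle|y_i+y_j|\rangle\ \le\ CY.$$

The third step says that a process with small drift that stays near zero must have small jumps.

**Lemma 3.** *Let $F$ be some $y_v$ or some $y_i+y_j$. Suppose $\sum_{a\in S}\hat r_a\le\Lambda$ at every history. Then, for $\theta>0$ and $\nu\in\{1,2\}$,*
$$\|F\|_S^2\ \le\ C\,B_\nu(\theta)\,\langle|\mathcal LF|\rangle\,\Big(\Lambda\theta+\Lambda\langle|F|^\nu\rangle+\|F\|_S\Big),$$
*where $B_2(\theta)=\theta^{-1/2}$ and $B_1(\theta)=\log(1+2A/\theta)$.*

**Remark 1 (Why $\eta^{2/3}$).** Meetings at rate $\rho$ keep at least order $K=\eta/\rho$ agents in each queue, at a cost of order $K$. In return, an agent who holds out slows the trade of her type by a fraction of only $1/K$. Informally, let $\varepsilon$ be the size of price fluctuations and $\Delta$ the size of one jump. The lemmas say
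$$\eta\varepsilon^2\lesssim K+\eta\Delta,\qquad \eta\Delta^2\lesssim\varepsilon\,(1+\eta\Delta/K).$$
These force the loss per type to be $O(K+\eta/K^2)$, which is smallest at $K=\eta^{1/3}$.

**Remark 2 (Welfare).** Replace $R_v(d)$ by the gross surplus $-\int_0^dD_v^{-1}$, set $f_v=0$, and impose Assumption 1 and Condition 1 at the resulting fluid solution. The conditions $\ell_e\ge0$ and $\ell_e\chi_e^*=0$ still hold, so our bounds on $X$ are unchanged. Welfare is now the sum of the agents' payoffs. It falls short of its fluid value by
$$-\eta\sum_v\Big\langle\int_0^{z_v}D_v(u_v^*+t)\,dt\Big\rangle\le X.$$
Hence the upper bounds of Theorems 1 and 3 also hold for the welfare loss of a market with no commissions.

### 3.2 Lower Bounds

A *static-price policy* pays each type a fixed amount $p_v$, which is negative for customers. It matches and uses the fallback in any way, and it may announce a real-time delay forecast $W_v(t)\ge0$ that is correct on average. Formally, it is a centralized policy with
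$$\lambda_v=\eta D_v(p_v-s_vW_v),\qquad \langle\lambda_vW_v\rangle=\langle q_v\rangle.$$

**Theorem 2.** *Under Assumption 1, on every bipartite graph:*

(a) *every centralized policy has $L\ge(n\eta)^{1/3}/C$;*

(b) *every static-price policy has $L\ge(n\eta)^{1/2}/C$.*

Varma et al. (2023) prove lower bounds of this kind for restricted classes of policies. Equilibria need not belong to those classes, so Appendix C gives a direct proof.

Part (a) shows that the exponent of $\eta$ in Theorem 1 is optimal on every graph. Applied to each of $n/2$ disjoint links, it shows that the factor $n$ cannot be improved in general. Part (b) shows that delay information and the fallback do not by themselves give the cube-root rate.

## 4. Order-Optimal Equilibria in the Large-System Regime

**Condition 2 (Complete Resource Pooling).** The edges with $\chi_e^*>0$ form a connected graph on $V$.

The strict Hall condition of Varma et al. (2023) guarantees such a fluid solution, by their Lemma 3. Condition 1 is understood with respect to this $\chi^*$.

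**Theorem 3.** *Fix a graph, curves and weights, and let $\rho=(n\eta)^{2/3}$. Suppose Assumption 1 and Conditions 1 and 2 hold. There is an $\eta_0$, depending on the instance, such that for $\eta\ge\eta_0$ every equilibrium satisfies*
$$L\le C(n\eta)^{1/3}.$$
*The constant $C$ depends only on $C_0$.*

By Theorem 2(a), the worst equilibrium is then within a constant factor of the best centralized policy. That factor depends on neither the number of types nor the shape of the graph.

For max-weight matching, pooling comes from a collapse of the queue lengths. Here it comes from a collapse of prices. We show that, up to sign and a lower-order error, all the values $y_v$ follow one process and share its jumps. Lemma 3 can then be applied once, to this common price. The proof is in Appendix D.

## 5. Agents Who Time Their Entry

When prices fluctuate, an agent may prefer to watch the market before committing. Suppose that each agent, independently of her value, must decide on arrival with probability at least $1/C_0$. Any other agent may also wait outside, unobserved, at cost $s_v$ per unit time. At the rings of a private Poisson clock of finite rate, she may join, give up, or continue waiting. These decisions depend on her type, her value and the public history. The rest of Definition 1 is unchanged.

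**Theorem 4.** *Under their respective hypotheses, the upper bounds of Theorems 1 and 3 hold for every equilibrium of this game. The constants do not depend on the rate of the private clocks.*

The proof is in Appendix E. The existence result in Proposition 1(b) covers only the market of Section 2.

## 6. Conclusion

In two-sided queues with regular curves and a fallback service, fixed commissions and suitably paced random meetings attain the order of profit loss of optimal dynamic pricing and matching. This holds in every symmetric public equilibrium: in $\eta$ on every graph, and also in $n$ under complete resource pooling.

Three questions remain open. We do not know whether the term $\rho^2/\eta$ is real, that is, whether a market can be too fast. We do not know whether some meeting rate attains the optimal leading constant. Finally, allowing agents to leave unserved would bring private information into the bargaining, and our argument does not cover that case.

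# E-Companion

## Appendix A. Equilibrium Analysis

### A.1 Proof of Proposition 1(a)

An agent who never trades and takes the first fallback offer gets $o_v-s_v/\rho\ge\underline u_v$. Hence $u_v\ge\underline u_v$, and no type $k$ agent enters an agreement that pays her less than $\underline u_k$. A type $v$ agent therefore never receives more than $\bar u_v$. This gives $u_v\in I_v$, and so $|y_v|,|z_v|\le A$.

An arriving agent joins when $x+u_v^*+z_v\ge0$, which gives the formula for $\lambda_v$.

A failed meeting leaves the public history unchanged. A meeting is thus an ultimatum game over $b_e$ with disagreement payoffs $(u_i,u_j)$. If $\delta_e>0$, the pair agrees and the proposer takes the surplus. If $\delta_e<0$, it does not agree. In all cases a participant of type $v$ expects $u_v+\delta_e^+/2$. Likewise, a fallback offer is worth $u_v+\delta_{\{v\}}^+$. This proves (3).

A given type $v$ agent takes part in a fraction $1/q_v$ of the meetings or offers on each $e\ni v$. The remaining ones change the history while she stays. Conditioning on the next event shows that $u_v$ is absolutely continuous between events and satisfies (4). ∎

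### A.2 Proof of Proposition 1(b)

Consider all families $u_v(q)\in I_v$, for $q_v\ge1$, and $\sigma_e(q)\in[0,1]$. They form a compact convex set in the product topology. Given $(u,\sigma)$, put $\lambda_v=\eta D_v(u_v^*+z_v)$ and $r_e=m_e\sigma_e$. Let $\Gamma_v(q)$ be the right side of (4), with $\partial_t=0$, minus $s_v$.

Map $(u,\sigma)$ to the set of $(u',\sigma')$ such that $u'_v(q)$ is the projection of $u_v(q)+\Gamma_v(q)$ onto $I_v$, and $\sigma'_e(q)$ maximizes $\sigma\delta_e(q)$ over $[0,1]$. Each $\Gamma_v(q)$ and $\delta_e(q)$ is a continuous function of finitely many coordinates. The correspondence therefore has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg 1952).

At a fixed point, $\Gamma_v(q)=0$ whenever $q_v\ge1$. This is immediate if $u_v(q)$ is interior to $I_v$. There are two boundary cases.

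- If $u_v(q)=\underline u_v$, being a fixed point requires $\Gamma_v(q)\le0$. Every jump with a positive coefficient in (4) is nonnegative, and $g_v\ge\rho/C_0\ge s_v$. So $\Gamma_v(q)=0$.
- If $u_v(q)=\bar u_v$, being a fixed point requires $\Gamma_v(q)\ge0$. Every such jump is nonpositive and $g_v=0$, so $\Gamma_v(q)\le-s_v$. This case cannot occur.

Now prescribe the following strategies. An agent joins if $x+u_v^*+z_v\ge0$. A responder accepts any offer worth at least her value $u$. A proposer offers exactly that amount with probability $\sigma_e$ and otherwise passes. A fallback offer is taken with probability $\sigma_{\{v\}}$.

Follow one waiting agent, and consider the process $u_v(q(t))-s_vt$, frozen at her realized payoff (excluding $x$) when she leaves. By (4), it is a supermartingale under any strategy of hers, and a martingale under the prescribed one. Her receipts are at most $\bar u_v$, so a strategy with infinite expected waiting time has payoff $-\infty$. For any other strategy, letting $t\to\infty$ shows that her payoff is at most $u_v$. Under the prescribed strategy, the martingale property and bounded values give a finite expected wait, so her payoff equals $u_v$. The profile is therefore an equilibrium. ∎

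### A.3 Proof of Proposition 1(c)

Multiplying (4) by $q_v$ gives
$$\mathcal L(q_vy_v)=\lambda_vz_v+q_v(s_v-g_v)-y_v\sum_{e\ni v}r_e.$$
This also holds when $q_v=0$. By (3), $m_e\delta_e^+=r_e\delta_e$, so $\sum_vq_vg_v=\sum_er_e\delta_e$. Summing over $v$ and using $\delta_e+\sum_{v\in e}y_v=-\ell_e$, we obtain
$$\mathcal L\Big(\sum_vq_vy_v\Big)=\sum_v\lambda_vz_v+\sum_vs_vq_v+\sum_{e\in\bar E}\ell_er_e.\tag{5}$$

The number of events up to a given time is at most twice a Poisson variable, so Dynkin's formula applies to all our test functions. Let $\Phi=\sum_vq_v(A+1-y_v)$. Then $|q|\le\Phi\le(2A+1)|q|$, and (5) gives $\mathcal L\Phi\le Cn\eta-\Phi/C$. Hence $\sup_t\mathbb E|q(t)|<\infty$. It follows that
$$\langle\mathcal LF\rangle=0\tag{6}$$
for each test function $F$ below, since each grows at most linearly in $|q|$. Taking $F=q_v$ gives flow balance:
$$\langle\lambda_v\rangle=\sum_{e\ni v}\langle r_e\rangle.\tag{7}$$

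Finally, $\eta R_v(\lambda_v/\eta)=-\lambda_v(u_v^*+z_v)$. By (5)–(7), expression (2) equals
$$\sum_{e\in\bar E}\Big(\ell_e-\sum_{v\in e}u_v^*\Big)\langle r_e\rangle+\sum_vo_v\langle r_{\{v\}}\rangle=\sum_{ij\in E}(f_i+f_j)\langle r_{ij}\rangle.\qquad∎$$

## Appendix B. Profit Loss in the Large-Scale Regime

### B.1 Proof of Lemma 1

By (5) and (6),
$$X=\sum_v\langle(\lambda_v-\eta d_v^*)z_v\rangle+\sum_vs_v\langle q_v\rangle+\sum_e\ell_e\langle r_e\rangle.$$
Since $D_v'\ge1/C_0$ on $I_v$, we have $(\lambda_v-\eta d_v^*)z_v\ge\eta z_v^2/C_0$. This proves the lower bound on $X$.

By (1) and (7),
$$L=\sum_vf_v\big(\eta d_v^*-\langle\lambda_v\rangle+\langle r_{\{v\}}\rangle\big).\tag{8}$$
Taylor's theorem and the identity $f_vD_v'(u_v^*)=d_v^*$ give
$$f_v(\eta d_v^*-\lambda_v)\le-\eta d_v^*z_v+C\eta z_v^2.$$
Also $f_v\le C\ell_{\{v\}}$ by Assumption 1(b). Therefore
$$L\le X+C\eta\sum_v\langle z_v^2\rangle+C\sum_v\ell_{\{v\}}\langle r_{\{v\}}\rangle\le CX.\qquad∎$$

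### B.2 Proof of Lemma 2

*Step 1: Queues are rarely short.* Fix $v$ and let $\pi_h=\langle\mathbf 1_{\{q_v=h\}}\rangle$. Applying (6) to $\mathbf 1_{\{q_v>h\}}$ gives
$$\frac\eta{C_0}\pi_h\le\big\langle\lambda_v\mathbf 1_{\{q_v=h\}}\big\rangle=\Big\langle\sum_{e\ni v}r_e\mathbf 1_{\{q_v=h+1\}}\Big\rangle\le(C_0+1)\rho(h+1)\pi_{h+1}.\tag{9}$$
Thus $\pi_h\le\pi_{h+1}/2$ when $h+1\le2\kappa K$. It follows that $\pi_h\le2^{h-\lfloor2\kappa K\rfloor}$ for all $h$, and so
$$\big\langle\mathbf 1_{\{q_v\le\kappa K+1\}}\big\rangle\le8\cdot2^{-\kappa K}.\tag{10}$$

*Step 2: Values have small drift.* Write $\mathcal Ly_v=s_v-g_v+\epsilon_v$. By (4) and the convention at empty queues,
$$\epsilon_v=\frac1{q_v}\sum_{e\ni v}r_e\Delta_ey_v\quad(q_v\ge1),\qquad \epsilon_v=\lambda_vz_v-s_v\quad(q_v=0).$$
If $q_v>\kappa K+1$ and $e\ni v$, then
$$\frac{r_e}{q_v}\le\min\Big(\frac{r_e}{\kappa K},\frac{\alpha_e\eta}K\Big)\le\frac{\hat r_e}{\kappa K}.$$
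If $1\le q_v\le\kappa K+1$, then $|\epsilon_v|\le C\rho\le C\eta$. The states with $q_v=0$ contribute at most $C\rho\pi_1+C\pi_0$ to $\langle|\epsilon_v|\rangle$, by (9). Together with (10), this gives
$$\langle|\epsilon_v|\rangle\le\frac{\|y_v\|_{S_v}}{\kappa K}+C\eta2^{-\kappa K}.$$
By (6), $\langle g_v\rangle=s_v+\langle\epsilon_v\rangle$. Since $g_v\ge0$, both $\langle g_v\rangle$ and $\langle|\mathcal Ly_v|\rangle$ are at most $2s_v+2\langle|\epsilon_v|\rangle$. Summing over $v$,
$$K\sum_v\big(\langle g_v\rangle+\langle|\mathcal Ly_v|\rangle\big)\le CY.\tag{11}$$

*Step 3: The spread is small.* For $e=ij\in E$, put $\xi_e=y_i+y_j$. If $\chi_e^*>0$, then $\ell_e=0$, so $\xi_e^-=\delta_e^+$. Counting only the surplus of the shorter side of each edge,
$$\sum_vg_v\ge\frac\rho4\sum_{e=ij\in E}\alpha_e\delta_e^+\mathbf 1_{\{q_iq_j>0\}}.$$
Use $\chi_e^*\le C_0\alpha_e$ and (11) when both queues are nonempty. Otherwise use $|\xi_e|\le2A$ and (10). We get
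$$\eta\sum_e\chi_e^*\langle\xi_e^-\rangle\le CK\sum_v\langle g_v\rangle+Cn\eta2^{-\kappa K}\le CY.\tag{12}$$

Since $z_v-y_v=\Delta_{+v}y_v$, the definition of $J$ gives
$$\eta\sum_v\langle|z_v-y_v|\rangle\le C_0J.\tag{13}$$
As $\sum_vd_v^*y_v=\sum_e\chi_e^*\xi_e$, it follows that
$$\Big|X+\eta\sum_e\chi_e^*\langle\xi_e\rangle\Big|\le CJ.$$
Combining this with (12),
$$X+\eta\sum_e\chi_e^*\langle\xi_e^+\rangle\le CY.$$
Lemma 1 shows that $X\ge0$. Hence both $X$ and $\eta\sum_e\chi_e^*\langle|\xi_e|\rangle$ are at most $CY$.

Finally, $y_v^2\le z_v^2+2A|z_v-y_v|$. Lemma 1 and (13) give $\eta\sum_v\langle y_v^2\rangle\le C(X+J)\le CY$. ∎

### B.3 Proof of Lemma 3

We have $|F|\le2A$. On $[-2A,2A]$, let $\psi(t)=\theta+|t|^\nu$, and define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=1/\psi$. Then $|\phi'|\le2B_\nu(\theta)$.

Let $\psi_a$ be the maximum of $\psi$ between $F$ and $F+\Delta_aF$. Since $\psi$ is $C$-Lipschitz on this range, $\psi_a\le\psi(F)+C|\Delta_aF|$. Taylor's theorem and $r_a\ge\hat r_a$ give
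$$\mathcal L\phi(F)\ \ge\ \phi'(F)\,\mathcal LF+\sum_{a\in S}\hat r_a\frac{(\Delta_aF)^2}{2\psi_a}.$$
By (6),
$$\Big\langle\sum_{a\in S}\hat r_a\frac{(\Delta_aF)^2}{\psi_a}\Big\rangle\le4B_\nu(\theta)\langle|\mathcal LF|\rangle.$$
We also have
$$\Big\langle\sum_{a\in S}\hat r_a\psi_a\Big\rangle\le\Lambda\theta+\Lambda\langle|F|^\nu\rangle+C\|F\|_S.$$
By the Cauchy–Schwarz inequality, $\|F\|_S^2$ is at most the product of these two left sides. ∎

### B.4 Proof of Theorem 1

Apply Lemma 3 to each $y_v$ with $S=S_v$, $\Lambda=C\eta$, $\nu=2$ and $\theta=Y/(n\eta)$. Take square roots, sum over $v$, and apply Cauchy–Schwarz to obtain
$$J^2\le C\theta^{-1/2}\Big(\sum_v\langle|\mathcal Ly_v|\rangle\Big)\Big(n\eta\theta+\eta\sum_v\langle y_v^2\rangle+J\Big).$$
By Lemma 2,
$$J^2\le C\sqrt{\frac{n\eta}Y}\cdot\frac YK\cdot Y.$$
If $J\ge Y/2$, this gives $Y\le Cn\eta/K^2$. Otherwise $Y\le2nK(1+\eta2^{-\kappa K})$, and $K2^{-\kappa K}\le C/K^2$. In both cases,
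$$Y\le Cn\big(K+\eta/K^2\big).\tag{14}$$
Since $X\le CY$, Lemma 1 gives the upper bounds on the loss, the queue length and the fallback rate.

For the lower bound, (7) gives $\eta/C_0\le\langle\lambda_v\rangle\le(C_0+1)\rho\langle q_v\rangle$. By Proposition 1(c) and inequality (15) below, $CL\ge\langle|q|\rangle\ge n\eta/(C\rho)$. ∎

## Appendix C. Lower Bounds

*Proof of Theorem 2.* Every centralized policy satisfies (7). By Assumption 1(a),
$$R_v(d)\le R_v(d_v^*)-(u_v^*+f_v)(d-d_v^*)-\frac{(d-d_v^*)^2}{2C_0}.$$
Substituting in (2) and using (1) and (7),
$$L\ge\sum_v\frac{\langle(\lambda_v-\eta d_v^*)^2\rangle}{2C_0\eta}+\sum_vs_v\langle q_v\rangle+\sum_{e\in\bar E}\ell_e\langle r_e\rangle+\sum_vf_v\langle r_{\{v\}}\rangle.$$
In particular,
$$\frac1\eta\sum_v\langle(\lambda_v-\eta d_v^*)^2\rangle+\langle|q|\rangle+\sum_v\langle r_{\{v\}}\rangle\le CL.\tag{15}$$
By Cauchy–Schwarz, $G:=\sum_v\langle|\lambda_v-\eta d_v^*|\rangle\le C\sqrt{n\eta L}$. We may assume that $L\le n\eta$ and $G\le n\eta/(4C_0)$. Otherwise $L\ge n\eta/C$, and both claims hold.

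Let $Z=\sum_{j\in M}q_j-\sum_{i\in N}q_i$ and $\beta=\sum_{j\in M}\lambda_j-\sum_{i\in N}\lambda_i$. Put $H=4\langle|q|\rangle+1$, and let $\phi$ be a convex function with $\phi'(t)=\max(-1,\min(1,t/H))$. A match leaves $\phi(Z)$ unchanged, and a fallback changes it by at most one. For an entry,
$$\phi(Z\pm1)-\phi(Z)\ge\pm\phi'(Z)+\frac1{2H}\mathbf 1_{\{|Z|\le H-1\}}.$$
The long-run rate of change of $\phi(Z)$ is zero, so
$$\frac1{2H}\Big\langle\sum_v\lambda_v\mathbf 1_{\{|Z|\le H-1\}}\Big\rangle\le\langle|\beta|\rangle+\sum_v\langle r_{\{v\}}\rangle.$$
By Markov's inequality, the indicator has average at least $3/4$. The average on the left is thus at least $3n\eta/(4C_0)-G\ge n\eta/(2C_0)$. With (15), this gives
$$n\eta\le C(1+L)\big(\langle|\beta|\rangle+L\big).\tag{16}$$

(a) The fluid rates on the two sides are equal, so $\langle|\beta|\rangle\le G\le C\sqrt{n\eta L}$. Then (16) gives $n\eta\le C(1+L)^2L$. Since $n\eta\ge1$, the claim follows.

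(b) Let $\bar\lambda_v=\eta D_v(p_v)$, a constant with $\bar\lambda_v\ge\lambda_v$. If $\lambda_v\ge\eta d_v^*/2$, the Lipschitz bound gives $\bar\lambda_v-\lambda_v\le C\eta W_v\le C\lambda_vW_v$. Otherwise $\bar\lambda_v-\lambda_v\le C_0\eta\le C(\lambda_v-\eta d_v^*)^2/\eta$. By (15), $\sum_v\langle\bar\lambda_v-\lambda_v\rangle\le CL$.

Thus $\beta$ differs from a constant by at most $CL$ on average. By (7) and (15), also $|\langle\beta\rangle|\le CL$. Hence $\langle|\beta|\rangle\le CL$. Now (16) gives $n\eta\le C(1+L)L$, which proves the claim. ∎

## Appendix D. Profit Loss in the Large-System Regime

*Proof of Theorem 3.* Here $nK=(n\eta)^{1/3}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to\infty$. They may depend on the instance but not on the equilibrium. Write $\|\cdot\|$ for $\|\cdot\|_S$ when $S$ is the set of all events. For this set we can take $\Lambda=Cn\eta$.

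*Step 1: Neighboring values have opposite jumps.* By (14), $Y=O(\eta^{1/3})$. For an edge $e=ij$ with $\chi_e^*>0$, let $\xi_e=y_i+y_j$. Lemma 2 gives
$$\langle|\mathcal L\xi_e|\rangle=O(1),\qquad\langle|\xi_e|\rangle=O(\eta^{-2/3}).$$
Lemma 3 with $\nu=1$ and $\theta=\eta^{-2/3}$ yields
$$\|\xi_e\|^2\le O(\log\eta)\big(\eta^{1/3}+\|\xi_e\|\big).$$
Therefore $\|\xi_e\|=O(\eta^{1/6}\sqrt{\log\eta})=o(\eta^{1/3})$.

*Step 2: Reduction to one price.* By Lemma 2 and averaging over types, some type $v_0$ has a value $p:=y_{v_0}$ satisfying
$$K\langle|\mathcal Lp|\rangle+\eta\langle p^2\rangle\le CY/n.\tag{17}$$
By Condition 2, every $y_v$ equals $\pm p$ plus an alternating sum of the $\xi_e$ along a path from $v$ to $v_0$. Each event belongs to at most two of the sets $S_v$. Hence
$$J\le\sum_v\|p\|_{S_v}+o(\eta^{1/3})\le2\|p\|+o(\eta^{1/3}).$$
Since $\eta2^{-\kappa K}\to0$, for all large $\eta$ we have
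$$Y\le2nK+2\|p\|.\tag{18}$$

*Step 3: Closing the bound.* If $\|p\|\le nK$, then $Y\le4(n\eta)^{1/3}$. Otherwise (18) gives $Y\le4\|p\|$. In that case, apply Lemma 3 to $p$ with $\nu=2$ and $\theta=Y/(n\eta)$. By (17),
$$\|p\|^2\le C\sqrt{\frac{n\eta}Y}\cdot\frac Y{nK}\cdot\big(Y+\|p\|\big)\le C\,\frac{\sqrt{n\eta Y}}{nK}\,\|p\|.$$
Thus $Y\le4\|p\|\le C\sqrt{n\eta Y}/(nK)$, and so
$$Y\le \frac{Cn\eta}{(nK)^2}=C(n\eta)^{1/3}.$$
In both cases, Lemmas 1 and 2 give $L\le CY\le C(n\eta)^{1/3}$. ∎

## Appendix E. Timing of Entry

*Proof of Theorem 4.* Agents appear as a Poisson process, and those outside act independently given the public history. Conditional on that history, the agents still outside therefore form a Poisson process whose intensity is determined by the history. An agent's knowledge of her own presence does not change her belief about the others.

Entries thus have rates $\lambda_v(\omega)$ that are bounded on bounded time intervals. The proof of Proposition 1(a) applies, except that the formula for $\lambda_v$ is replaced by the inequality $\lambda_v\ge\eta/C_0^2$. After adjusting $\hat r_{+v}$ and $\kappa$, the proofs of Lemmas 2 and 3 and of the two upper bounds use only this inequality about entries, together with stability and Lemma 1. It remains to prove those two facts.

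*Stability.* A waiting agent has value at least $\underline u_v$ and receives at most $\bar u_v$, so her expected remaining wait is at most $A/s_v$. An outside agent at a decision time can secure $(x+\underline u_v)^+$, and obtains at most $(x+\bar u_v)^+$ before waiting costs. Her expected remaining time obeys the same bound.

These bounds hold after every history, so sojourn times have uniformly exponential tails. The expected number of agents inside or outside is therefore bounded in time. This gives (6)–(8). It also shows that agents still present at time $T$ contribute $o(1)$ to averages over $[0,T]$.

*The lower bound on $X$.* Measure private values from the fluid threshold, by writing $x$ for the former $x+u_v^*$. Their intensity measure $\mu_v$ satisfies $\mu_v[-t,\infty)=D_v(u_v^*+t)$.

Consider a type $v$ agent with value $x$ who appears at a uniform time in $[0,T]$. Let $U_v(x)$ be her expected payoff and $P_v(x)$ her probability of ever joining. Put $\zeta_v(x)=\mathbf 1_{\{x>0\}}-P_v(x)$, so that $x\zeta_v(x)\ge0$. Define
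$$\mathcal W=\eta\sum_v\int\big(x^+-U_v\big)\,d\mu_v,\qquad \mathcal M=\eta\sum_v\int x\zeta_v\,d\mu_v\ge0.$$
The relations below hold for averages over $[0,T]$ up to $o(1)$, and hence in the limit.

The members of a departing group $e$ together receive $b_e=\sum_{v\in e}u_v^*-\ell_e$. Adding up all payoffs and dropping the cost of waiting outside gives
$$\mathcal W\ge\mathcal M+\sum_vs_v\langle q_v\rangle+\sum_e\ell_e\langle r_e\rangle.$$
Every agent can decide on arrival, so $U_v(x)\ge\langle(x+z_v)^+\rangle$. Therefore
$$\mathcal W\le-\eta\sum_v\Big\langle\int_0^{z_v}D_v(u_v^*+t)\,dt\Big\rangle\le X-\frac\eta{2C_0}\sum_v\langle z_v^2\rangle.$$
These two inequalities give the lower bound on $X$ in Lemma 1, and also $\mathcal M\le X$.

*The bound $L\le CX$.* An agent can imitate any other value, so $U_v$ is convex with $U_v'=P_v$ almost everywhere. It vanishes for very low $x$. For large $x_1$, it follows that
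$$\int\zeta_v\,dx=x_1-U_v(x_1)\le-\langle z_v\rangle.$$
The function $\zeta_v$ vanishes unless $u_v^*-x\in I_v$. On that set, $\mu_v$ has density $D_v'(u_v^*-x)$, which is at least $1/C_0$ and within $C_0|x|$ of $D_v'(u_v^*)$. Hence
$$d_v^*-\frac{\langle\lambda_v\rangle}\eta=\int\zeta_v\,d\mu_v\le-D_v'(u_v^*)\langle z_v\rangle+C_0^2\int x\zeta_v\,d\mu_v.$$
Substituting in (8) gives
$$L\le X+C\mathcal M+C\sum_v\ell_{\{v\}}\langle r_{\{v\}}\rangle\le CX.\qquad∎$$
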